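\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{notation}[theorem]{Notation}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\pr}{pr}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title[Two-sided logarithmic Sobolev estimates]{Two-sided logarithmic Sobolev estimates on quotients of products of Heisenberg groups}
\author{Claude}
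\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the homogeneous spaces $M=H\backslash G$, where $G$ is a product of $n$ three-dimensional Heisenberg groups and $H$ is a proper closed subgroup. Gordina and Luo proved that the heat kernel measure on $M$ at time $t$ satisfies a logarithmic Sobolev inequality with constant $C_0t$, for all $n$ and $H$. We study how far this bound can be improved. We attach to $H$ an explicit covolume invariant $\tau$, which is finite exactly when $M$ is compact. Up to universal factors, the optimal constant is $t$ for $t\leqslant\tau$, and it is $\tau$ for $t\geqslant K\tau\log(2n)$, where $K$ is universal. The logarithm cannot be removed. We construct compact Heisenberg manifolds of dimension $2n+1$ with $\tau=1$ whose optimal constant, as $n\to\infty$, is at least $(2-o(1))t$ up to time $\frac1{40}\log n$, and later falls back to order one. The dimension-free large-time estimate does not extend to all groups of step two: for the invariant measure of the standard free step-two nilmanifold on $d$ generators, the optimal constant has order $\sqrt d$, although $\tau=1$.
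\end{abstract}

\maketitle

\tableofcontents

\section{Introduction}

L.~Gross proved in \cite{Gross} that the Euclidean heat kernel measure at time $t$ satisfies a logarithmic Sobolev inequality with constant $2t$ in every dimension. The same constant works on any complete Riemannian manifold of non-negative Ricci curvature, see \cite[Chapter 5]{BGL}. On a compact manifold a bound that is linear in $t$ is eventually wasteful, since the heat kernel converges to equilibrium. Curvature alone does not say when this happens, or what the constant is afterwards.

For the hypoelliptic heat kernel on the three-dimensional Heisenberg group $\mathbb H^1$, H.-Q.~Li \cite{Li} obtained the inequality with a constant $C_0t$. Other proofs, variants and extensions can be found in \cite{BBBC, BCH, Eldredge, GL22, HZ}. M.~Gordina and L.~Luo showed in \cite{GL} that $C_0t$ remains admissible on every homogeneous space $M=H\backslash(\mathbb H^1)^n$. This class contains the Grushin plane, non-isotropic Heisenberg groups, flat tori and compact Heisenberg manifolds. Further dimension-free upper bounds were obtained by tensorization and projection in \cite{BGS, GL25}. By construction such bounds do not see the isotropy group $H$, and \cite{GL} leaves open how close they are to being optimal.

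Here we give lower bounds, and upper bounds that do see $H$. Let $H$ be a proper closed subgroup of $(\mathbb H^1)^n$, and let $C(M,t)$ be the optimal constant at time $t$. The covolumes of the horizontal projection of $H$ define a number $\tau\in(0,\infty]$, which is finite exactly when $M$ is compact. Theorem~\ref{thm.Main}, together with the bound of \cite{GL}, gives
\[
C(M,t)\asymp t\quad\text{for }t\leqslant\tau,
\qquad
C(M,t)\asymp\tau\quad\text{for }t\geqslant K\tau\log(2n).
\]
The constant $K$ and the constants implicit in $\asymp$ depend neither on $n$ nor on $H$. Between the two ranges, $C(M,t)$ lies between constant multiples of $\tau$ and of $t$.

One might expect that $C(M,t)\asymp\min\{t,\tau\}$ at all times. Theorem~\ref{thm.Overshoot} shows that this is false. There are compact Heisenberg manifolds of dimension $2n+1$ with $\tau=1$ on which $C(M,t)\geqslant(2-o(1))t$ up to time $\frac1{40}\log n$. For large $n$ the optimal constant is thus not monotone in time. It exceeds its equilibrium value by a factor of order $\log n$, and no larger order is possible in this class. A second limitation concerns the acting group. By Theorem~\ref{thm.Free}, the equilibrium constant of the standard free step-two nilmanifold on $d$ generators has order $\sqrt d$, although $\tau=1$.

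The invariant $\tau$ comes from the geometry of numbers, where it appears in the work of D.~Dadush and O.~Regev \cite{DR} and of O.~Regev and N.~Stephens-Davidowitz \cite{RSD} on reverse Minkowski inequalities. Apart from \cite{GL}, the closest earlier work concerns the uniform measure on a flat torus. E.~Milman \cite{Milman} proved spectral and isoperimetric bounds in terms of a fundamental domain, and B.~Letwin, V.~Reis and T.~Rothvoss \cite{LRR} study logarithmic Sobolev constants in that setting. We use one flat statement, Proposition~\ref{prop.Flat}, and claim no novelty for it. An appendix derives it from \cite{BB, KL, Kolesnikov, RSD} in the form that we need. Our contribution concerns the non-commutative directions and the dependence on time.

A compact space $M$ is a torus bundle over a torus, and the horizontal gradient contains no derivative along the fibre. We first show that commutators force the covolume invariant of the fibre to be at most a universal multiple of $\tau^2$. We then control the entropy along the fibre by half a vertical derivative, which the horizontal energy does control. The example behind Theorem~\ref{thm.Overshoot} is a sheared lattice. Each of its many periodic coordinates retains a faint trace of one distinguished coordinate of the Brownian motion, and together they determine that coordinate long after each of them has mixed.

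Section~\ref{sec.Prelim} fixes the setting and collects known results. The two-sided estimates are proved in Section~\ref{sec.Main}. Sections~\ref{sec.Heis} and~\ref{sec.Free} contain the examples, and Appendix~\ref{app.Flat} treats flat tori. Throughout, $K$ denotes a positive universal constant whose value may change between occurrences.

\section{Preliminaries}\label{sec.Prelim}

\subsection{Step-two groups and their homogeneous spaces}

Let $G=\R^d\times\R^N$ with the product
\[
(v,z)(v',z')=\bigl(v+v',\,z+z'+\beta(v,v')\bigr).
\]
Here $\beta$ is bilinear, and the values of $\omega(v,v'):=\beta(v,v')-\beta(v',v)$ are assumed to span $\R^N$. The commutator of $(v,z)$ and $(v',z')$ is $(0,\omega(v,v'))$. For $u\in\R^d$ consider the left-invariant vector field
\[
X_u=\langle u,\nabla_v\rangle+\langle\beta(v,u),\nabla_z\rangle,
\]
and write $X_j=X_{e_j}$ and $Z_i=\partial_{z_i}$. Then $[X_u,X_{u'}]=\sum_i\omega_i(u,u')Z_i$. The heat kernel measure $\mu_t^G$ is the law at time $t$ of the diffusion generated by $\frac12\sum_jX_j^2$ and started at the identity. Its $v$-marginal is the Gaussian measure $\mathcal N(0,tI_d)$.

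Our main example is $G_n=(\mathbb H^1)^n$. In this case $d=2n$, $N=n$, $\beta=\omega/2$ and
\[
\omega_i(v,v')=v_{2i-1}v'_{2i}-v_{2i}v'_{2i-1},\qquad i=1,\dots,n.
\]
We write $v^i=(v_{2i-1},v_{2i})\in\R^2$ for the $i$th block of $v$.

Let $H$ be a closed subgroup of $G$ and let $M=H\backslash G$. The fields $X_u$ and $Z_i$ descend to $M$, and we keep the same symbols for them. As in \cite{GL}, we put $|\nabla_{\mathcal H}f|^2=\sum_j(X_jf)^2$, and the heat kernel measure $\mu_t$ on $M$ is the image of $\mu_t^G$. The heat semigroup is $P_tf(p)=\int_Gf(pg)\,d\mu_t^G(g)$. For $p\in M$ and $z\in\R^N$ we abbreviate $p\,(0,z)$ to $p\cdot z$.

\subsection{Logarithmic Sobolev inequalities}

\begin{notation}
For a probability measure $\mu$ and a function $\rho\geqslant0$, let
\[
\Ent_\mu(\rho)=\int\rho\log\rho\,d\mu-\Bigl(\int\rho\,d\mu\Bigr)\log\Bigl(\int\rho\,d\mu\Bigr).
\]
We denote by $C(M,t)$ the least $C$ such that
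\begin{equation}\label{eq.LSI}
\Ent_\mu(f^2)\leqslant C\int|\nabla_{\mathcal H}f|^2\,d\mu
\end{equation}
holds for $\mu=\mu_t$ and all $f\in C_c^\infty(M)$.
\end{notation}

The Carnot--Carath\'eodory distance from the base point is a proper function on $M$. Cutting off with it and mollifying extends \eqref{eq.LSI} to bounded locally Lipschitz functions with bounded horizontal gradient.

\begin{theorem}[Theorem 4.5 in \cite{GL}, based on \cite{Li}]\label{thm.GL}
There is a universal constant $C_0$ such that $C(H\backslash G_n,t)\leqslant C_0t$ for all $n\geqslant1$, all $t>0$ and all closed subgroups $H$ of $G_n$.
\end{theorem}

We use the following standard consequences of \eqref{eq.LSI}, see \cite[Chapter 5]{BGL}.
\begin{enumerate}
\item[(a)] The Poincar\'e inequality $\Var_\mu(f)\leqslant\frac C2\int|\nabla_{\mathcal H}f|^2d\mu$ holds.
\item[(b)] Products of copies of $\mu$ satisfy \eqref{eq.LSI} with the same constant.
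\item[(c)] A probability measure $\mu'$ with $\frac12\mu\leqslant\mu'\leqslant\frac32\mu$ satisfies \eqref{eq.LSI} with the constant $3C$ (Holley--Stroock).
\item[(d)] If $P_t$ is symmetric with respect to $\mu$, then $\|P_t\|_{q\to q'}\leqslant1$ whenever $q>1$ and $q'-1=(q-1)e^{2t/C}$ (Gross).
\item[(e)] If $\mu$ lives on a flat torus, then any two Borel sets $U,V$ satisfy
\[
\dist(U,V)\leqslant\sqrt{C\log(1/\mu(U))}+\sqrt{C\log(1/\mu(V))}.
\]
This follows from Herbst's bound $\log\int e^{s(F-\int Fd\mu)}d\mu\leqslant Cs^2/4$, applied to $F=\dist(\cdot,U)$ with both signs of $s$.
\end{enumerate}

\subsection{Flat tori}

For a discrete subgroup $L$ of a Euclidean space, $\det L$ denotes the covolume of $L$ in its linear span, with $\det\{0\}=1$.

\begin{definition}\label{df.Tau}
For a closed subgroup $A$ of $\R^d$, let
\[
A^*=\{\xi\in\R^d:\langle\xi,a\rangle\in\Z\text{ for all }a\in A\}.
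\]
The \emph{covolume invariant} of $A$ is
\[
\tau(A)=\sup\bigl\{(\det L)^{-2/k}:\ L\subseteq A^*\text{ a discrete subgroup of rank }k\geqslant1\bigr\},
\]
with the convention $\tau(\R^d)=0$.
\end{definition}

If $A$ does not span $\R^d$, then $A^*$ contains a line and $\tau(A)=\infty$. Otherwise $\R^d/A$ is a flat torus, possibly a point, and $A^*$ is discrete. The exterior powers of $A^*$ are then discrete as well, so the supremum is finite, and it is attained unless $A=\R^d$. For example, $\tau(\Z^d)=1$.

The following statement is proved in Appendix~\ref{app.Flat}.

\begin{proposition}\label{prop.Flat}
There is a universal constant $\kappa\geqslant1$ such that every closed subgroup $A\subseteq\R^d$ with $\tau(A)<\infty$ has the following properties.
\begin{enumerate}
\item For each positive definite matrix $Q$ and each $a\in\R^d$, there is $\lambda\in A$ with $\langle Q(a-\lambda),a-\lambda\rangle\leqslant\kappa\,\tau(A)\tr Q$.
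\item The uniform probability measure on $\R^d/A$ satisfies
\[
\Ent(f^2)\leqslant4\kappa\,\tau(A)\int|\nabla f|^2
\]
for all smooth $f$.
\end{enumerate}
\end{proposition}

\subsection{Compact homogeneous spaces as torus bundles}

\begin{notation}
For a closed subgroup $H$ of $G$, put
\[
A=\overline{\{v:(v,z)\in H\text{ for some }z\}},\qquad B=\{z:(0,z)\in H\},\qquad\tau=\tau(A).
\]
\end{notation}

Taking commutators in $H$ shows that
\begin{equation}\label{eq.Commutator}
\omega(A,A)\subseteq B.
\end{equation}
Since $M$ maps onto $\R^d/A$, it is non-compact if $\tau=\infty$. Suppose that $\tau<\infty$. Then $B$ spans $\R^N$ by \eqref{eq.Commutator}. Hence $H(\{0\}\times\R^N)$ is the product of $H$ and a compact set, so it is closed, and the closure in the definition of $A$ is unnecessary. The torus $\R^N/B$ therefore acts freely on $M$ with orbit space $\R^d/A$, and $M$ is compact. We also see that $\tau=0$ only for $H=G$.

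Let $\Pi$ denote averaging over the fibres. Applying $\Pi$ and then averaging over the base defines the $G$-invariant probability measure $m$ on $M$. The fields $X_u$ and $Z_i$ are skew-symmetric in $L^2(m)$, and $P_t$ is symmetric. We write $\|\cdot\|$ for the norm of $L^2(m)$ and put $\cE(f)=\sum_j\|X_jf\|^2$. Let $C(M,\infty)$ be the least constant in \eqref{eq.LSI} for $\mu=m$. The density $d\mu_t/dm$ tends to $1$ uniformly, so $C(M,\infty)=\lim_{t\to\infty}C(M,t)$.

For $\rho\geqslant0$, the mean entropy along the fibres is
\[
D(\rho)=\int_M\Ent_{\R^N/B}\bigl(z\mapsto\rho(p\cdot z)\bigr)\,dm(p)=\Ent_m(\rho)-\Ent_m(\Pi\rho).
\]
Each $f\in C^\infty(M)$ has an orthogonal expansion $f=\sum_{b\in B^*}f_b$ with
\[
f_b(p\cdot z)=e^{2\pi i\langle b,z\rangle}f_b(p).
\]
The fields $X_u$ commute with the projections $f\mapsto f_b$.

\begin{lemma}\label{lem.Bundle}
Let $M$ be compact, and let $C_A$ be a logarithmic Sobolev constant of the uniform measure on $\R^d/A$. For real $f\in C^\infty(M)$, $b\in B^*$ and $u,u'\in\R^d$ we have
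\begin{align}
\Ent_m(f^2)&\leqslant C_A\,\cE(f)+D(f^2),\label{eq.Split}\\
2\pi|\langle b,\omega(u,u')\rangle|\,\|f_b\|^2&\leqslant\|X_uf_b\|^2+\|X_{u'}f_b\|^2.\label{eq.Landau}
\end{align}
\end{lemma}

\begin{proof}
For \eqref{eq.Split} we may replace $f$ by $\sqrt{f^2+\varepsilon}$, and so assume that $f>0$. On functions of the base, $X_j$ acts as $\partial_{v_j}$. The Cauchy--Schwarz inequality gives $(X_j\sqrt{\Pi f^2})^2\leqslant\Pi((X_jf)^2)$. Hence $\Ent_m(\Pi f^2)\leqslant C_A\cE(f)$, which is \eqref{eq.Split}.

The left side of \eqref{eq.Landau} equals $|\langle[X_u,X_{u'}]f_b,f_b\rangle|$. By skew-symmetry this is at most $2\|X_uf_b\|\,\|X_{u'}f_b\|$.
\end{proof}

\section{Optimal constants on quotients of products of Heisenberg groups}\label{sec.Main}

\subsection{Main result}

In this section $G=G_n=(\mathbb H^1)^n$.

\begin{theorem}\label{thm.Main}
There is a universal constant $K$ with the following property. Let $n\geqslant1$, let $H\neq G_n$ be a closed subgroup of $G_n$, and put $M=H\backslash G_n$ and $\tau=\tau(A)\in(0,\infty]$.
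\begin{enumerate}
\item For every $t\in(0,\infty)$,
\[
C(M,t)\geqslant10^{-4}\min\{t,\tau\}\qquad\text{and}\qquad C(M,t)\geqslant2t\bigl(1-50\sqrt{t/\tau}\,\bigr).
\]
\item If $M$ is compact, then $10^{-4}\tau\leqslant C(M,\infty)\leqslant K\tau$.
\item If $M$ is compact and $t\geqslant K\tau\log(2n)$, then $C(M,t)\leqslant K\tau$.
\end{enumerate}
\end{theorem}

Combining this with Theorem~\ref{thm.GL} gives the following.

\begin{corollary}\label{cor.Main}
In the setting of Theorem~\ref{thm.Main}, if $M$ is not compact, then $2t\leqslant C(M,t)\leqslant C_0t$ for all $t>0$. If $M$ is compact, then $C(M,t)\asymp\min\{t,\tau\}$ with universal constants for $t\notin(\tau,K\tau\log(2n))$, and
\begin{equation}\label{eq.MaxOvershoot}
\sup_{t>0}C(M,t)\leqslant K\log(2n)\,C(M,\infty).
\end{equation}
\end{corollary}

We start with the lower bounds. For the upper bounds we estimate the size of the fibre, then treat the invariant measure, and finally compare the heat kernel measure with it.

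\subsection{Lower bounds}

Letting $\theta$ approach $\tau$ in the next proposition proves part (1) of Theorem~\ref{thm.Main} and the lower bound in part (2).

\begin{proposition}\label{prop.Lower}
Let $L\subseteq A^*$ be a discrete subgroup of rank $k\geqslant1$, and let $\theta=(\det L)^{-2/k}$. Then for $t\in(0,\infty)$,
\[
C(M,t)\geqslant10^{-4}\min\{t,\theta\}\qquad\text{and}\qquad C(M,t)\geqslant2t\bigl(1-50\sqrt{t/\theta}\,\bigr).
\]
If $M$ is compact, the first bound also holds for $t=\infty$.
\end{proposition}

\begin{proof}
Let $E$ be the span of $L$, let $\Lambda\subset E$ be the lattice dual to $L$, and put $\mathbb T=E/\Lambda$. The orthogonal projection $\pr_E$ maps $A$ into $\Lambda$, so $H(v,z)\mapsto\pr_Ev+\Lambda$ is a well-defined map $M\to\mathbb T$. Composition with this map preserves the length of gradients. The image $\nu_t$ of $\mu_t$ is the image of $\mathcal N(0,tI_E)$ in $\mathbb T$, and the image $\nu_\infty$ of $m$ is uniform. Thus $\nu_t$ satisfies \eqref{eq.LSI} with $C=C(M,t)$.

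Let $R$ be the diameter of $\mathbb T$. Comparing volumes with a Euclidean ball of radius $R$ gives $\theta^{k/2}\leqslant(2\pi eR^2/k)^{k/2}$, that is, $R^2\geqslant k\theta/(2\pi e)$. Fix a finite $s\in(0,t]$ and put
\[
r=\sqrt{2ks},\qquad\eta=\sqrt{4\pi es/\theta},\qquad\text{so that}\qquad\sqrt{2s}\leqslant r\leqslant\eta R.
\]
By Markov's inequality, $\mathcal N(0,sI_E)$ gives mass at least $\frac12$ to the centred ball of radius $r$. Since this ball is symmetric, its translate by $y$ has mass at least $\frac12e^{-|y|^2/(2s)}$. Every ball of radius $r$ in $\mathbb T$ therefore has $\nu_s$-measure at least $\frac12e^{-R^2/(2s)}$. The same holds for $\nu_t$, which is an average of translates of $\nu_s$.

Apply (e) to the balls of radius $r$ around $0$ and around a point at distance $R$ from $0$. We obtain
\[
(1-2\eta)R\leqslant2\sqrt C\Bigl(1+\frac R{\sqrt{2s}}\Bigr)\leqslant\sqrt{\frac{2C}s}\,(1+\eta)R.
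\]
For $s=\min\{t,\theta/900\}$ we have $\eta\leqslant\frac15$, and hence $C\geqslant s/8$. This proves the first bound.

For $s=t$ the ball around $0$ has measure at least $\frac12$, so (e) gives
\[
(1-2\eta)R\leqslant\sqrt C\Bigl(2+\frac R{\sqrt{2t}}\Bigr)\leqslant\sqrt{\frac C{2t}}\,(1+2\eta)R.
\]
Thus $C\geqslant2t(1-8\eta)$, and $8\sqrt{4\pi e}<50$.
\end{proof}

\subsection{The size of the fibre}

For each $\lambda\in A$, the relation \eqref{eq.Commutator} yields a homomorphism from $B^*$ to $A^*$. We need a $\lambda$ for which this map has small norm and large rank on a given sublattice. A short vector of $A$ may have almost all of its blocks equal to zero. We therefore take a point of $A$ close to a vector all of whose blocks are moderately large.

\begin{proposition}\label{prop.Fibre}
If $M=H\backslash G_n$ is compact, then $\tau(B)\leqslant48\kappa\,\tau^2$.
\end{proposition}

\begin{proof}
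We may assume that $\sigma:=\tau(B)>0$, in which case $\tau>0$. Choose $L\subseteq B^*$ of rank $k\geqslant1$ with $\det L=\sigma^{-k/2}$. Let $E\subseteq\R^n$ be its span and put $w_i=|\pr_Ee_i|^2$, so that $\sum_iw_i=k$.

Take $a\in\R^{2n}$ with $|a^i|^2=8\kappa\tau$ for every $i$. The quadratic form $\sum_i(w_i+k/n)|v^i|^2$ is positive definite and has trace $4k$. By Proposition~\ref{prop.Flat}(1) there is $\lambda\in A$ with
\[
\sum_iw_i|a^i-\lambda^i|^2\leqslant4\kappa\tau k.
\]
With $S=\{i:\lambda^i=0\}$, it follows that
\begin{equation}\label{eq.Lambda}
\sum_{i\in S}w_i\leqslant\frac k2,\qquad\sum_iw_i|\lambda^i|^2\leqslant24\kappa\tau k.
\end{equation}

Define $T:E\to\R^{2n}$ by $\langle Tb,v\rangle=\langle b,\omega(\lambda,v)\rangle$. Then $T(L)\subseteq A^*$ by \eqref{eq.Commutator}, and $|Tb|^2=\sum_i|\lambda^i|^2b_i^2$. The kernel $E_0$ of $T$ consists of vectors supported on $S$. Hence
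\[
\dim E_0=\sum_{i\in S}|\pr_{E_0}e_i|^2\leqslant\sum_{i\in S}w_i\leqslant\frac k2,
\]
and $T$ has rank $r\geqslant k/2$. Its non-zero singular values $s_1,\dots,s_r$ satisfy $\sum_js_j^2=\sum_iw_i|\lambda^i|^2$. By \eqref{eq.Lambda} and the inequality of arithmetic and geometric means,
\[
s_1\cdots s_r\leqslant(48\kappa\tau)^{r/2}.
\]

The group $T(L)$ lies in $A^*$, so it is discrete, and it has rank $r$ because it spans $T(E)$. Consequently $L_0=L\cap E_0$ has rank $k-r$ and spans $E_0$. The projection of $L$ to the orthogonal complement of $E_0$ in $E$ is then a lattice of covolume $\det L/\det L_0$. Definition~\ref{df.Tau} gives $\det T(L)\geqslant\tau^{-r/2}$ and $\det L_0\geqslant\sigma^{-(k-r)/2}$. Therefore
\[
\tau^{-r/2}\leqslant\det T(L)=s_1\cdots s_r\,\frac{\det L}{\det L_0}\leqslant(48\kappa\tau)^{r/2}\sigma^{-r/2},
\]
which is the claim.
\end{proof}

\subsection{The invariant measure}

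The flat inequality on a fibre involves a full vertical derivative, while \eqref{eq.Landau} controls only half of one. We bridge this gap by smoothing along the fibres.

\begin{lemma}\label{lem.Vertical}
If $M=H\backslash G_n$ is compact, then $D(f^2)\leqslant14\sqrt{\kappa\,\tau(B)}\;\cE(f)$ for all real $f\in C^\infty(M)$.
\end{lemma}

\begin{proof}
We may assume that $f>0$ and $\sigma=\tau(B)>0$. Let
\[
\cE_i(f)=\|X_{2i-1}f\|^2+\|X_{2i}f\|^2,
\]
so that $\cE=\sum_i\cE_i$. By \eqref{eq.Landau} and the inequality $|e^{ix}-1|^2\leqslant2|x|$, for all $h\in\R$ we have
\begin{equation}\label{eq.Half}
\int_M\bigl(f(p\cdot he_i)-f(p)\bigr)^2dm(p)\leqslant\sum_{b\in B^*}4\pi|hb_i|\,\|f_b\|^2\leqslant2|h|\,\cE_i(f).
\end{equation}

For $r>0$ let $\rho_r(p)=\E f^2(p\cdot\zeta)$, where $\zeta\sim\mathcal N(0,rI_n)$. Fix $i$, and let $\zeta'$ be $\zeta$ with the sign of the $i$th coordinate reversed. Gaussian integration by parts and symmetry give
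\[
Z_i\rho_r(p)=\frac1{2r}\,\E\bigl[\zeta_i\bigl(f^2(p\cdot\zeta)-f^2(p\cdot\zeta')\bigr)\bigr].
\]
Since $\E(f(p\cdot\zeta)+f(p\cdot\zeta'))^2\leqslant4\rho_r(p)$, the Cauchy--Schwarz inequality yields
\[
\frac{(Z_i\rho_r(p))^2}{\rho_r(p)}\leqslant\frac1{r^2}\,\E\bigl[\zeta_i^2\bigl(f(p\cdot\zeta)-f(p\cdot\zeta')\bigr)^2\bigr].
\]
We integrate over $p$, use the invariance of $m$ and \eqref{eq.Half} with $h=2\zeta_i$, and sum over $i$. As $\E|\zeta_i|^3=2\sqrt{2/\pi}\,r^{3/2}$, this gives
\[
J(r):=\sum_i\int_M\frac{(Z_i\rho_r)^2}{\rho_r}\,dm\leqslant\frac{8\sqrt{2/\pi}}{\sqrt r}\,\cE(f)\leqslant\frac7{\sqrt r}\,\cE(f).
\]

We have $\partial_r\rho_r=\frac12\sum_iZ_i^2\rho_r$, and $\Pi\rho_r$ does not depend on $r$. Hence $\frac d{dr}D(\rho_r)=-\frac12J(r)$. Proposition~\ref{prop.Flat}(2), applied to $\sqrt{\rho_s}$ on each fibre, gives $D(\rho_s)\leqslant\kappa\sigma J(s)$. Thus for every $s>0$,
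\[
D(f^2)=D(\rho_s)+\frac12\int_0^sJ(r)\,dr\leqslant7\Bigl(\frac{\kappa\sigma}{\sqrt s}+\sqrt s\Bigr)\cE(f).
\]
Take $s=\kappa\sigma$.
\end{proof}

The next proposition completes part (2) of Theorem~\ref{thm.Main}.

\begin{proposition}\label{prop.Haar}
If $M=H\backslash G_n$ is compact, then $C(M,\infty)\leqslant101\kappa\tau$.
\end{proposition}

\begin{proof}
By Proposition~\ref{prop.Flat}(2) we may take $C_A=4\kappa\tau$ in \eqref{eq.Split}. By Lemma~\ref{lem.Vertical} and Proposition~\ref{prop.Fibre}, $D(f^2)\leqslant14\sqrt{48}\,\kappa\tau\,\cE(f)\leqslant97\kappa\tau\,\cE(f)$.
\end{proof}

\subsection{The heat kernel measure at large times}

Hypercontractivity turns a crude bound on the heat kernel into a mixing estimate in which that bound enters only through a double logarithm. This argument is familiar from Markov chains \cite{DSC}. Together with (c) and Proposition~\ref{prop.Haar}, the next proposition proves part (3) of Theorem~\ref{thm.Main}.

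\begin{proposition}\label{prop.Mixing}
If $M=H\backslash G_n$ is compact, $H\neq G_n$ and $t\geqslant K\tau\log(2n)$, then $\frac12m\leqslant\mu_t\leqslant\frac32m$.
\end{proposition}

\begin{proof}
The measure $\mu_\tau^G$ is the law of $(W,S)$, where $W\sim\mathcal N(0,\tau I_{2n})$ is the endpoint of a Brownian motion and $S\in\R^n$ is the vector of L\'evy areas of its blocks. L\'evy's formula \cite{Levy} reads
\[
\E\bigl[e^{2\pi i\langle b,S\rangle}\,\big|\,W\bigr]=\prod_{j=1}^n\frac{x_j}{\sinh x_j}\exp\Bigl(\frac{|W^j|^2}{2\tau}(1-x_j\coth x_j)\Bigr),\qquad x_j=\pi\tau b_j.
\]
Since $x\coth x\geqslant1$ and $x/\sinh x\leqslant2e^{-|x|/2}$, the right side lies between $0$ and $2^ne^{-\tau|b|}$. By Fourier inversion, the conditional law of $S$ in $\R^n/B$ and the law of $W$ in $\R^{2n}/A$ have densities with respect to the uniform measures that are bounded, respectively, by
\[
\Sigma_B=2^n\sum_{b\in B^*}e^{-\tau|b|},\qquad\Sigma_A=\sum_{\xi\in A^*}e^{-2\pi^2\tau|\xi|^2}.
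\]
Integrating first in $S$ and then in $W$, we get $P_\tau F\leqslant\Sigma_A\Sigma_B\int F\,dm$ for every continuous $F\geqslant0$.

Let $0<\delta\leqslant1$. A $\delta$-separated subset of $\R^k$ has at most $(1+2R/\delta)^k$ points of norm at most $R$, and this number is at most $(4k/\delta)^ke^{R/2}$. The sum of $e^{-|x|}$ over such a set is therefore at most $2(4k/\delta)^k$. The set $\sqrt\tau A^*$ is $1$-separated by Definition~\ref{df.Tau}, and $\tau B^*$ is $(48\kappa)^{-1/2}$-separated by Proposition~\ref{prop.Fibre}. Hence
\[
\Sigma_A\leqslant2(8n)^{2n},\qquad\Sigma_B\leqslant2^{n+1}\bigl(4n\sqrt{48\kappa}\,\bigr)^n.
\]
So $\|P_\tau\|_{1\to\infty}\leqslant e^\ell$ with $\ell=Kn^2\geqslant2$, the norms being taken with respect to $m$.

For $q=1+1/\ell$, interpolation gives $\|P_\tau\|_{1\to q}\leqslant e$. Put $C=101\kappa\tau$ and $t_0=\tau+\frac C2\log\ell$. By (d), Proposition~\ref{prop.Haar} and symmetry,
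\[
\|P_{t_0}\|_{1\to2}=\|P_{t_0}\|_{2\to\infty}\leqslant e.
\]
By (a), the operator $P_s$ has norm at most $e^{-s/C}$ on functions of mean zero in $L^2(m)$. Thus for $t\geqslant2t_0+3C$ and continuous $F\geqslant0$,
\[
\Bigl\|P_tF-\int F\,dm\Bigr\|_\infty\leqslant e^2\cdot e^{-3}\int F\,dm\leqslant\frac12\int F\,dm.
\]
The function $P_tF$ is continuous and $m$ has full support, so we may evaluate this bound at the base point. Finally, $2t_0+3C\leqslant K\tau\log(2n)$.
\end{proof}

\section{Compact Heisenberg manifolds}\label{sec.Heis}

The isotropic Heisenberg group $\mathbb H^n$ is the image of $G_n$ under the homomorphism $(v,z)\mapsto(v,z_1+\dots+z_n)$. A \emph{compact Heisenberg manifold} is a quotient of $\mathbb H^n$ by a lattice, so it is a homogeneous space of $G_n$. We now show that, in the range of times not covered by Corollary~\ref{cor.Main}, both orders $t$ and $\tau$ occur for these manifolds.

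\begin{theorem}\label{thm.Overshoot}
For each $n\geqslant2$ there are compact Heisenberg manifolds $M_n$ and $M_n'$ of dimension $2n+1$, with equal volumes and with $\tau=1$, that have the following properties.
\begin{enumerate}
\item $C(M_n,t)\geqslant(2-\varepsilon_n)t$ for $0<t\leqslant\frac1{40}\log n$, where $\varepsilon_n\to0$ as $n\to\infty$.
\item $C(M_n,t)\leqslant K$ for $K\log(2n)\leqslant t\leqslant\infty$.
\item $C(M_n',t)\leqslant K$ for all $t>0$.
\end{enumerate}
In particular, the factor $\log(2n)$ has the optimal order in Theorem~\ref{thm.Main}(3) and in \eqref{eq.MaxOvershoot}.
\end{theorem}

Let $q=\lceil\log(2n)\rceil$. For a full-rank lattice $A\subseteq q^{-1}\Z^{2n}$, the set
\[
H(A)=\Bigl\{(v,z)\in G_n:\ v\in A,\ z_1+\dots+z_n\in\tfrac1{2q^2}\Z\Bigr\}
\]
is the preimage of the lattice $A\times\frac1{2q^2}\Z$ of $\mathbb H^n$. Let
\[
A_n=\bigl\{v\in\R^{2n}:\ v_1\in\Z,\ \ v_j+v_1/q\in\Z\text{ for }2\leqslant j\leqslant2n\bigr\},
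\]
and define $M_n=H(A_n)\backslash G_n$ and $M_n'=H(\Z^{2n})\backslash G_n$. The volumes agree because $\det A_n=1$.

\begin{lemma}
We have $\tau(A_n)=1$.
\end{lemma}

\begin{proof}
The lattice $A_n^*$ is generated by $e_1$ and the vectors $e_j+e_1/q$ for $j\geqslant2$. As $e_1\in A_n^*$, we have $\tau(A_n)\geqslant1$.

Conversely, let $L\subseteq A_n^*$ be a subgroup, put $L_0=L\cap\R e_1$, and let $L_1$ be the orthogonal projection of $L$ to $e_1^\perp$. Then $L_0\subseteq\Z e_1$ and $L_1\subseteq\Z^{2n-1}$, so both have covolume at least $1$. If $L_0\neq\{0\}$, then $\det L=\det L_0\det L_1$. If $L_0=\{0\}$, then $L$ and $L_1$ have the same rank, and $\det L\geqslant\det L_1$ because projection does not increase volumes. In both cases $\det L\geqslant1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.Overshoot}]
Put $r=2n-1$ and consider the $A_n$-periodic functions
\[
F(v)=\frac1r\sum_{j=2}^{2n}\sin2\pi\Bigl(v_j+\frac{v_1}q\Bigr),\qquad U(v)=\frac1r\sum_{j=2}^{2n}\cos2\pi\Bigl(v_j+\frac{v_1}q\Bigr).
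\]
They define smooth functions on $M_n$ whose horizontal gradients are their Euclidean gradients. Integrals against $\mu_t$ are expectations over $v\sim\mathcal N(0,tI_{2n})$. Note that $\partial_1F=2\pi U/q$ and $|\partial_jF|\leqslant2\pi/r$ for $j\geqslant2$.

Let $a=e^{-2\pi^2t}$. Given $v_1$, the cosines in $U$ are independent, with mean $a\cos(2\pi v_1/q)$ and variance at most $1$. Hence
\[
\E U=ae^{-2\pi^2t/q^2},\qquad\E U^2\leqslant a^2+\frac1r,
\]
and therefore
\[
\E|\nabla F|^2\leqslant\frac{4\pi^2}{q^2}\Bigl(a^2+\frac{1+q^2}r\Bigr).
\]
On the other hand, the Cauchy--Schwarz inequality and Gaussian integration by parts give
\[
\Var(F)\geqslant\frac{(\E[v_1F])^2}t=t\,(\E\,\partial_1F)^2=\frac{4\pi^2}{q^2}\,ta^2e^{-4\pi^2t/q^2}.
\]
By (a),
\[
C(M_n,t)\geqslant\frac{2t\,e^{-4\pi^2t/q^2}}{1+(1+q^2)e^{4\pi^2t}/r}.
\]
For $t\leqslant\frac1{40}\log n$ we have $4\pi^2t/q^2\leqslant1/q$ and $e^{4\pi^2t}\leqslant n^{\pi^2/10}$. Since $\pi^2<10$, this proves (1). Part (2) follows from Theorem~\ref{thm.Main}.

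For (3), let $H_1=\Z^2\times\frac12\Z\subset\mathbb H^1$. Since $H_1^n\subseteq H(\Z^{2n})$, functions on $M_n'$ lift to $(H_1\backslash\mathbb H^1)^n$ with the same entropy and the same energy. By (b), $C(M_n',t)\leqslant C(H_1\backslash\mathbb H^1,t)$. The right side is bounded in $t$ by \eqref{eq.MaxOvershoot} with $n=1$.
\end{proof}

\begin{remark}
The function $F$ lives on the flat torus $\R^{2n}/A_n$, which is also a homogeneous space of $G_n$ with $\tau=1$. So (1) and (2) hold for this torus as well. The bound $2t$ given by non-negative Ricci curvature is thus asymptotically attained up to a time of order $\log n$, on flat tori whose equilibrium constants stay bounded.
\end{remark}

\section{Free step-two nilmanifolds}\label{sec.Free}

Let $d\geqslant2$ and $N=d(d-1)/2$, and index the coordinates of $\R^N$ by pairs $i<j$. The free step-two group $F_d$ is given by $\beta_{ij}(v,v')=v_iv_j'$. Its horizontal fields are
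\[
X_j=\partial_{v_j}+\sum_{i<j}v_i\,\partial_{z_{ij}},
\]
and $\Z^d\times\Z^N$ is a lattice in $F_d$, whose quotient we call the standard free step-two nilmanifold. The next theorem shows that the upper bounds in Theorem~\ref{thm.Main} fail for general step-two groups. It also gives the worst order of the equilibrium constant over the cubic base torus.

\begin{theorem}\label{thm.Free}
Let $H$ be a closed subgroup of $F_d$ with $A=\Z^d$, so that $\tau=1$, and let $M=H\backslash F_d$. Then $C(M,\infty)\leqslant40\sqrt d$. If $H=\Z^d\times\Z^N$, then $C(M,\infty)\geqslant\sqrt d/200$.
\end{theorem}

We identify $b\in\R^N$ with the antisymmetric matrix whose entries above the diagonal are the $b_{ij}$. We write $\|b\|_*$ for the sum of its singular values, and keep $|b|$ for the Euclidean norm of $\R^N$. By \cite{Weissler} and tensorization, the uniform measure on $\R^k/\Z^k$ has logarithmic Sobolev constant $1/(2\pi^2)$ for every $k$.

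\begin{lemma}\label{lem.Trace}
Let $\Psi(b)=25\sqrt d\,\|b\|_*$. Every real smooth function $g$ on $\R^N/\Z^N$ satisfies
\[
\Ent(g^2)\leqslant5\sum_{b\in\Z^N}\Psi(b)\,|\widehat g(b)|^2.
\]
\end{lemma}

\begin{proof}
By (d), the Fourier multiplier $e^{-|b|^2}$ is a contraction from $L^2$ to $L^4$. For any $y\in\R^N$, the multiplier $e^{-|b-y|^2}$ is convolution with the same Gaussian kernel multiplied by a phase. It is therefore a contraction from $L^2$ to $L^4$ as well.

We divide the frequencies into classes by Maurey's empirical method \cite{Pisier}. One class consists of all $b$ with $\|b\|_*\leqslant\sqrt d$. For these we have $|b|^2\leqslant\Psi(b)$.

Now suppose that $\|b\|_*>\sqrt d$, and let $k=\lceil4\|b\|_*/\sqrt d\,\rceil$. Then $\Psi(b)\geqslant5kd$. Fix a $\frac12$-net $\mathcal U$ of the unit sphere of $\R^d$ with at most $5^d$ points. Its convex hull contains the ball of radius $\frac12$. By the singular value decomposition, $b/(k\sqrt d)$ is the mean of a random matrix with values in $\{u\otimes u':u,u'\in\mathcal U\}$. Let $Y$ be $\sqrt d$ times the sum of $k$ independent copies of this matrix. Then $\E\|Y-b\|_{\mathrm{HS}}^2\leqslant kd$. So for some value of $Y$, its part $y\in\R^N$ above the diagonal satisfies $|b-y|^2\leqslant kd$. We assign $b$ to the class $(k,y)$. For each $k$ there are at most $25^{kd}$ classes.

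On the class $(k,y)$ we have $e^{-\Psi(b)}\leqslant e^{-4kd}e^{-|b-y|^2}$. Plancherel's theorem and the triangle inequality now give
\[
\|e^{-\Psi}\|_{2\to4}\leqslant1+\sum_{k\geqslant1}25^{kd}e^{-4kd}\leqslant2.
\]
Stein's interpolation theorem yields $\|e^{-s\Psi}\|_{2\to4/(2-s)}\leqslant2^s$ for $0\leqslant s\leqslant1$. Differentiating at $s=0$, we obtain
\[
\Ent(g^2)\leqslant4\sum_b\Psi(b)|\widehat g(b)|^2+4\log2\int g^2
\]
for trigonometric polynomials, and hence for all smooth $g$. We apply this to $g_0=g-\int g$ and use Rothaus' inequality $\Ent(g^2)\leqslant\Ent(g_0^2)+2\int g_0^2$, see \cite[Chapter 5]{BGL}. The lemma follows because $\Psi(b)\geqslant25>2+4\log2$ for all $b\in\Z^N\setminus\{0\}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.Free}]
By \eqref{eq.Commutator} we have $\Z^N\subseteq B$. Applying Lemma~\ref{lem.Trace} to $z\mapsto f(p\cdot z)$ and integrating over $p$ gives
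\[
D(f^2)\leqslant125\sqrt d\sum_{b\in B^*}\|b\|_*\|f_b\|^2.
\]
In $F_d$ we have $\langle b,\omega(u,u')\rangle=\langle u,bu'\rangle$. The normal form of an antisymmetric matrix provides orthonormal vectors $u_1,u_1',u_2,u_2',\dots$ with $\sum_l\langle u_l,bu_l'\rangle=\frac12\|b\|_*$. Summing \eqref{eq.Landau} over these pairs gives $\pi\|b\|_*\|f_b\|^2\leqslant\cE(f_b)$. By \eqref{eq.Split},
\[
C(M,\infty)\leqslant\frac1{2\pi^2}+\frac{125}\pi\sqrt d\leqslant40\sqrt d.
\]

For the lower bound let $H=\Z^d\times\Z^N$. Then $(-\frac12,\frac12)^d\times(\R^N/\Z^N)$ is an open subset of $M$ of full measure, on which $m$ is Lebesgue measure. Put $\ell=d^{-1/4}$. Let $\phi(x)=\sqrt{2/\ell}\,\cos(\pi x/\ell)$ for $|x|\leqslant\ell/2$, and $\phi(x)=0$ otherwise. The function
\[
f(v,z)=\prod_j\phi(v_j)\prod_{i<j}\sqrt2\cos(2\pi z_{ij})
\]
is Lipschitz on $M$, and $\|f\|=1$. Each cosine factor contributes $1-\log2$ to the entropy, and each factor $\phi$ contributes a non-negative amount. Thus
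\[
\Ent_m(f^2)\geqslant(1-\log2)N\geqslant\tfrac14(1-\log2)d^2.
\]
The terms of $X_jf=\partial_{v_j}f+\sum_{i<j}v_i\partial_{z_{ij}}f$ are orthogonal in $L^2(dz)$, and $|v_i|\leqslant\ell/2$ on the support of $f$. Therefore
\[
\cE(f)\leqslant\frac{\pi^2d}{\ell^2}+\pi^2N\ell^2\leqslant\frac32\pi^2d^{3/2}.
\]
The ratio of the last two bounds exceeds $\sqrt d/200$.
\end{proof}

\appendix

\section{Flat tori}\label{app.Flat}

We prove Proposition~\ref{prop.Flat}. The group $A$ is the sum of a linear subspace $V$ and a full-rank lattice in $V^\perp$. Passing to $V^\perp$ changes neither the torus nor $\tau(A)$, and it does not increase the trace of a positive quadratic form. We may therefore assume that $A$ is a full-rank lattice in $\R^d$, and we write $\tau=\tau(A)$.

\subsection{The covering estimate}

A lattice is \emph{stable} if it has covolume $1$ and each of its subgroups has covolume at least $1$. We use two known facts.

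The first is that there is a universal $\kappa\geqslant1$ such that every stable lattice of rank $k$ has covering radius at most $\sqrt{\kappa k}$. In \cite[Section 6]{RSD} this is deduced from the slicing conjecture, which is proved in \cite{KL}.

The second is the canonical filtration, see \cite[Section 2]{RSD}. Every lattice $\Lambda$ has a chain of primitive sublattices $\{0\}=\Lambda_0\subset\dots\subset\Lambda_r=\Lambda$ such that each $\Lambda_i/\Lambda_{i-1}$ is a stable lattice dilated by a factor $\sqrt{\alpha_i}$, with $\alpha_1\leqslant\dots\leqslant\alpha_r$. Quotient lattices are realized by orthogonal projection.

\begin{proof}[Proof of Proposition~\ref{prop.Flat}(1)]
Apply the filtration to $\Lambda=Q^{1/2}A$. Let $a_1\geqslant\dots\geqslant a_d$ list the numbers $\alpha_i$, each repeated according to the rank of $\Lambda_i/\Lambda_{i-1}$. Rounding successively in the quotients shows that the squared covering radius of $\Lambda$ is at most $\kappa\sum_ja_j$. Let $q_1\geqslant\dots\geqslant q_d$ be the eigenvalues of $Q$. It remains to prove that $\sum_ja_j\leqslant\tau\sum_jq_j$.

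If $k$ is the rank of $\Lambda/\Lambda_i$, then the dual of this lattice is $Q^{-1/2}L$ for some $L\subseteq A^*$ of rank $k$. Hence
\[
a_1\cdots a_k=\det(Q^{-1/2}L)^{-2}\leqslant q_1\cdots q_k(\det L)^{-2}\leqslant\tau^kq_1\cdots q_k.
\]
Between consecutive such values of $k$, the sum $\sum_{j\leqslant k}\log a_j$ is affine in $k$, while $\sum_{j\leqslant k}\log(\tau q_j)$ is concave. So $\sum_{j\leqslant k}\log(\tau q_j/a_j)\geqslant0$ for every $k$. Summation by parts gives
\[
\sum_j(\tau q_j-a_j)\geqslant\sum_ja_j\log(\tau q_j/a_j)\geqslant0.\qedhere
\]
\end{proof}

\subsection{The logarithmic Sobolev inequality}

Let $\Omega\subset\R^d$ be a symmetric convex body. By \cite[Theorem 1.1]{BB} there is a smooth convex function $\psi$ on $\R^d$ such that $\det\nabla^2\psi=e^{-\psi}$ and $\nabla\psi$ is a diffeomorphism onto the interior of $\Omega$. The map $\nabla\psi$ sends the probability measure $\nu=|\Omega|^{-1}e^{-\psi}dx$ to the uniform measure on $\Omega$. Since $\nabla\psi$ is bounded and $\nabla^2\psi$ is positive, integration by parts with cut-offs gives
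\begin{equation}\label{eq.Stein}
\int\nabla^2\psi\,d\nu=\int\nabla\psi\otimes\nabla\psi\,d\nu=\frac1{|\Omega|}\int_\Omega y\otimes y\,dy,
\end{equation}
compare \cite{Fathi, Klartag}. Let $(\psi^{ij})=(\nabla^2\psi)^{-1}$. With summation over repeated indices, put
\[
\cL u=\psi^{ij}u_{ij},\qquad\Gamma(u,u')=\psi^{ij}u_iu'_j,\qquad\Gamma(u)=\Gamma(u,u).
\]

The next lemma is the Bakry--\'Emery criterion combined with Kolesnikov's curvature bound \cite[Theorem 4.3]{Kolesnikov}. We give the details because the metric $\nabla^2\psi$ need not be complete.

\begin{lemma}\label{lem.Moment}
Every bounded smooth function $f$ on $\R^d$ satisfies
\[
\Ent_\nu(f^2)\leqslant4\int\Gamma(f)\,d\nu.
\]
\end{lemma}

\begin{proof}
The cofactor matrix of a Hessian is divergence-free, so $\cL$ is symmetric with respect to $\nu$. The function $\psi$ is proper and $\cL\psi=d$, so the diffusion
\[
dx_t=\sqrt2\,(\nabla^2\psi(x_t))^{-1/2}dW_t
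\]
does not explode. Its semigroup $T_t$ therefore preserves $\nu$. Differentiating the equation for $\psi$ gives $\cL\psi_k=-\psi_k$.

At a given point we may change coordinates linearly so that $\nabla^2\psi=I$. Differentiating the equation twice gives $\psi_{kkij}=\psi_{abi}\psi_{abj}-\delta_{ij}$ at that point, and hence $\cL\psi^{ij}=\delta_{ij}+\psi_{abi}\psi_{abj}$. With $S_{ab}=\psi_{abi}u_i$, we obtain
\begin{equation}\label{eq.Gamma2}
\begin{split}
\Gamma_2(u):={}&\tfrac12\cL\Gamma(u)-\Gamma(u,\cL u)\\
={}&\tfrac12\Gamma(u)+\tfrac14\|S\|_{\mathrm{HS}}^2+\|\nabla^2u-\tfrac12S\|_{\mathrm{HS}}^2\geqslant\tfrac12\Gamma(u).
\end{split}
\end{equation}

Next we bound gradients a priori. Put $\Delta(x,x')=\langle x-x',\nabla\psi(x)-\nabla\psi(x')\rangle$, which is non-negative. Run two copies $x_t,x_t'$ of the diffusion with the same Brownian motion. By It\^o's formula, the drift of $\Delta(x_t,x_t')$ is
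\[
-\Delta(x_t,x_t')+2\tr(2I-R-R^{-1}),\qquad R=(\nabla^2\psi(x_t))^{-1/2}(\nabla^2\psi(x_t'))^{1/2}.
\]
The eigenvalues of $R$ are positive, so the trace is non-positive. Thus $e^t\Delta(x_t,x_t')$ is a non-negative local supermartingale, and $\E\Delta(x_t,x_t')\leqslant e^{-t}\Delta(x_0,x_0')$.

Let $h=f^2+\varepsilon$ with $f\in C_c^\infty(\R^d)$, and put $u_t=T_th$. Since $\nabla^2\psi$ is positive definite everywhere and $h$ is constant outside a compact set, $|h(x)-h(x')|^2\leqslant c_h\Delta(x,x')$ for some $c_h<\infty$. The coupling gives
\[
|u_t(x)-u_t(x')|^2\leqslant c_he^{-t}\Delta(x,x').
\]
It follows that $u_t\to\int h\,d\nu$ pointwise. Letting $x'\to x$ shows that $w_t=\Gamma(u_t)/u_t$ is bounded. By \eqref{eq.Gamma2},
\[
(\cL-\partial_t)(u_t\log u_t)=w_t,\qquad(\cL-\partial_t)w_t=2u_t\Gamma_2(\log u_t)\geqslant w_t.
\]
Since $u_t\log u_t$ and $w_t$ are bounded, It\^o's formula and localization yield
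\[
w_t\leqslant e^{-t}T_tw_0,\qquad T_t(h\log h)-u_t\log u_t=\int_0^tT_sw_{t-s}\,ds.
\]
Integrating against $\nu$ and letting $t\to\infty$ gives $\Ent_\nu(h)\leqslant\int w_0\,d\nu\leqslant4\int\Gamma(f)\,d\nu$. As $\varepsilon\to0$, this proves the lemma for $f\in C_c^\infty(\R^d)$.

For general $f$, take a smooth $\chi:\R\to[0,1]$ with $\chi=1$ on $(-\infty,r]$, $\chi=0$ on $[2r,\infty)$ and $|\chi'|\leqslant2/r$. With $g(s)=\int_s^\infty(\chi')^2$ we have
\[
\int\Gamma(\chi(\psi))\,d\nu=-\int\Gamma(g(\psi),\psi)\,d\nu=\int g(\psi)\,\cL\psi\,d\nu\leqslant\frac{4d}r.
\]
Apply the inequality to $\chi(\psi)f$ and let $r\to\infty$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop.Flat}(2)]
Let $f$ be smooth and $A$-periodic. Let $Q_f$ be the average of $\nabla f\otimes\nabla f$ over $\R^d/A$, and put $Q=Q_f+\varepsilon I$. Take $\Omega$ to be the Voronoi cell of $A$ for the inner product defined by $Q$. It is a symmetric convex body, and by part (1) we have $\langle Qy,y\rangle\leqslant\kappa\tau\tr Q$ for $y\in\Omega$.

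Every translate $a+\Omega$ is a fundamental domain for $A$. Lemma~\ref{lem.Moment}, applied to $f(a+\nabla\psi)$, gives
\[
\Ent_{\R^d/A}(f^2)\leqslant4\int\bigl\langle\nabla^2\psi\,\nabla f(a+\nabla\psi),\nabla f(a+\nabla\psi)\bigr\rangle\,d\nu.
\]
Averaging over $a\in\R^d/A$ and using \eqref{eq.Stein}, we get
\[
\Ent_{\R^d/A}(f^2)\leqslant4\int\tr(Q_f\nabla^2\psi)\,d\nu=\frac4{|\Omega|}\int_\Omega\langle Q_fy,y\rangle\,dy\leqslant4\kappa\tau\tr Q.
\]
Let $\varepsilon\to0$.
\end{proof}

\end{document}
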